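# ℓ₁ Versus ℓ₂ Interpolation: An Arithmetic Dichotomy for Convolution Regularizers on ℤ and a Rigidity Theorem on ℤ^d

Claude

*Autonomous unpublished manuscript*

***Abstract*— Representer theorems show that ℓ₂ and ℓ₁ regularization produce solutions of different forms. They do not tell whether the linear ℓ₂ solution is nearly optimal for the ℓ₁ cost. We settle this question for point samples and every finitely supported scalar convolution operator on ℤ. Let $b$ be the factor of the symbol that carries its zeros on the unit circle. If $b$ divides a binomial $1-\gamma z^q$, or is a power of one, then the ℓ₂ interpolant is ℓ₁-optimal up to a factor that is independent of the data and of the sampling set. Otherwise, the worst-case factor grows at least like a power of the diameter along a sequence of sampling sets of bounded cardinality. For real filters and each $p\ne2$, the same condition decides whether ℓ₁ denoising is uniformly Lipschitz in $\ell_p$. On $\mathbb Z^d$, we prove that a bounded ℓ₁ factor forces the symbol to be such a one-dimensional polynomial times a filter without zeros on the torus. Every polynomial on the list occurs. An example shows that, for $d=2$, the zero-free filter can also affect the answer.**

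***Index Terms*— Regularization, representer theorems, ℓ₁-norm minimization, discrete splines, de Boor's conjecture, roots of unity.**

## I. Introduction

A signal can be recovered from a few measurements by minimizing either $\|\mathrm Lx\|_2$ or $\|\mathrm Lx\|_1$, where L is a regularization operator. Unser, Fageot, and Gupta [1] described both solution sets for discrete operators with a finite-dimensional null space. The ℓ₂ solution lies in a subspace fixed by the measurements. The extreme ℓ₁ solutions are splines whose knots adapt to the data. The second description has since been extended to the continuous domain [2] and to general convex regularizers [3], [4].

These theorems compare the forms of the solutions, and they leave a quantitative question open. If $\|\mathrm Lx\|_1$ is the right measure of complexity, how much is lost by computing the linear solution instead?

For point samples, the loss is the ℓ₁ norm of an orthogonal projector onto a space of splines. When L is a derivative on the real line, de Boor conjectured that this norm is bounded independently of the knots [5]. Shadrin proved the conjecture [6], and von Golitschek shortened the proof [7]. Later work established kernel estimates [8] and treated Chebyshevian splines and other perturbations of polynomial splines [9], [10]. The multivariate question for $D^m$-splines was studied in [11]. In the discrete setting, invertible filters are covered by Demko's theorem on band matrices [12]. These results do not cover a filter with several zeros on the unit circle and arbitrarily large gaps between samples. Such filters model seasonal and oscillating signals.

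Our goal is to decide the question for every finitely supported filter on ℤ. The answer is arithmetic. The loss is bounded for $(1-z^{12})^2$, but unbounded for $(1-z)(1-z^{12})$. It is bounded for $1+z+z^2$, but unbounded for its square. For the resonator $1-2z\cos\omega+z^2$ with $0<\omega<\pi$, it is bounded exactly when $\omega/\pi$ is rational. In higher dimensions, we determine which factors with zeros on the torus are compatible with a bounded loss. All of them are one-dimensional.

The upper bound does not rely on Shadrin's theorem or on total positivity. It rests on the positivity of an energy with a linear weight. Quadratic identities for splines already appear in [6], and weighted positivity is the method of Mayboroda and Maz'ya for polyharmonic equations [13]. We combine it with Widman's hole-filling argument [14] and with an induction modeled on the one used for products of finitely many projections [15].

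Section II defines the loss and gives two interpretations of it. Section III states the two theorems, which are proved in Sections IV and V.

## II. Motivation: The Price of the Linear Solution

### A. Notation

Signals are complex sequences $x[k]$ on $\mathbb Z^d$, with $\langle u,v\rangle=\sum_k u[k]\overline{v[k]}$. The unit impulse at $k$ is $\delta_k$. We identify a sequence with its generating function $x(z)=\sum_kx[k]z^k$, so that $hx$ is the convolution of the filter $h$ with $x$. The adjoint filter is $h^*[k]=\overline{h[-k]}$, and $\mathbb T$ is the unit circle. Throughout, $\mathrm Lx=hx$, where $h\neq0$ is finitely supported.

For $T\subset\mathbb Z^d$, let $\mathrm P_T$ be the orthogonal projector onto the spline space

$$\mathcal S_T=\{u\in\ell_2:\operatorname{supp}(h^*u)\subset T\}=\{h[\cdot-k]:k\notin T\}^\perp .$$

We write $\|\mathrm P_T\|_p$ for its $\ell_p$ operator norm on finitely supported inputs, and set

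$$\kappa_p(h)=\sup_T\|\mathrm P_T\|_p .$$

Self-adjointness gives $\|\mathrm P_T\|_p=\|\mathrm P_T\|_{p'}$ for conjugate exponents, and interpolation gives $\kappa_p\le\kappa_1$. If $T_j$ decreases to $T$, then $\mathrm P_{T_j}\to \mathrm P_T$ strongly. By Fatou's lemma, the supremum may therefore be restricted to cofinite sets. It is unchanged by shifts, nonzero scalar factors, modulations $h(z)\mapsto h(\omega z)$ with $\omega\in\mathbb T^d$, and automorphisms of $\mathbb Z^d$.

### B. Interpolation and Denoising

*Proposition 1:*

1. Let $1\le p\le2$. Assume either that $T$ is cofinite, or that $d=1$, $T$ is finite, and signals are required to be of slow growth. Given $x$ with $\mathrm Lx\in\ell_p$, let $x_{\rm LS}$ minimize $\|\mathrm Lx'\|_2$ subject to $x'|_T=x|_T$. Then $\|\mathrm P_T\|_p$ is the smallest $C$ such that, for all $x$,
$$\|\mathrm Lx_{\rm LS}\|_p\le C\inf\{\|\mathrm Lx'\|_p:x'|_T=x|_T\}.$$
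2. Let $h$ be real and $1\le p\le\infty$. For finite $\Omega\subset\mathbb Z^d$, $\lambda>0$, and real finitely supported $y$, let
$$F(y)=\arg\min_{x\in\ell_2}\ \tfrac12\|y-x\|_2^2+\lambda\sum_{k\in\Omega}|(\mathrm Lx)[k]|.$$
Then $\kappa_p(h)$ is the supremum over $\Omega$ and $\lambda$ of the $\ell_p$ Lipschitz constant of $F$.

The proof is in Appendix A. For $p=1$, the first part compares the two interpolants of [1, Sec. IV-E], now with a general filter. The second part shows that the same number governs the stability of the ℓ₁ estimator. A related use of Shadrin's theorem for shape-constrained estimators appears in [16].

## III. Main Results

In dimension one, we factor the symbol as

$$h=gb,\qquad b(z)=\prod_{\zeta}(1-z/\zeta)^{m_\zeta},\qquad n=\deg b, \tag{1}$$

where $\zeta$ runs over the distinct zeros of $h$ on $\mathbb T$ and $g$ has no zero there. The filter $g$ has an exponentially decaying inverse, so it is invertible on every $\ell_p$.

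*Definition 2 (Tame Polynomial):* A polynomial $b$ with $b(0)=1$ is tame if, for some $\gamma\in\mathbb T$ and $q\geq1$, either $b$ divides $1-\gamma z^q$, or $b=(1-\gamma z^q)^m$ for some $m\ge1$.

*Theorem 3 (Dichotomy on ℤ):* Let $h=gb$ be as in (1).

1. If $b$ is tame, then $\kappa_p(h)\le\kappa_1(h)<\infty$ for all $p\in[1,\infty]$.
2. If $b$ is not tame, then there are $c>0$ and sets $T_j$, with at most $2n+1$ points each and $\operatorname{diam}T_j\to\infty$, such that
$$\|\mathrm P_{T_j}\|_p\ge c\,(\operatorname{diam}T_j)^{c|1/p-1/2|}\qquad\text{for all }p\in[1,\infty].$$

Uniform boundedness thus holds either for every exponent or only for $p=2$. The alternative depends only on the slowly growing null space of L. The sets $T_j$ that we construct contain $n$ consecutive integers, so the interpolation problems in the second part are well posed over that null space.

The case $h=(1-z)^m$ of the first part is the discrete form of Shadrin's theorem, and the case $b=1$ follows from [12]. Our contribution is the classification of all filters.

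*Theorem 4 (Rigidity on $\mathbb Z^d$):* Let $d\ge2$.

1. If $\kappa_1(h)<\infty$, then $h(z)=g(z)\,b(z^\alpha)$, where $\alpha\in\mathbb Z^d$ is primitive, $b$ is tame, and the Laurent polynomial $g$ has no zero on $\mathbb T^d$.
2. For every primitive $\alpha$ and every tame $b$, we have $\kappa_1(b(z^\alpha))<\infty$.
3. The zero-free factor matters. On $\mathbb Z^2$, the constant $\kappa_1$ is finite for $(1-z_1)(4-z_2)$ and infinite for $(1-z_1)(2-z_2)$.

In particular, $\kappa_1$ is infinite for the discrete Laplacian and its powers when $d\geq2$, and for the mixed difference $(1-z_1)(1-z_2)$. The third part shows that the zeros on the torus and their multiplicities cannot give a necessary and sufficient condition in the plane.

## IV. One-Dimensional Analysis

### A. Preliminaries

In this section, $C$ and the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $h$. Intervals consist of integers. We write $\|y\|_J=\|y\|_{\ell_2(J)}$ and $B_r=[-r,r]$.

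Let $m$ be the largest multiplicity in (1), with $m=1$ if $b=1$. The null space of $b$ is

$$\mathcal N=\operatorname{span}\{k\mapsto\zeta^{-k}k^j:0\le j<m_\zeta\}.$$

An element of $\mathcal N$ is determined by $n$ consecutive values. Since the zeros of $b$ lie on $\mathbb T$, the filter $b^*$ is a unimodular multiple of $z^{-n}b$.

*Lemma 5:*

1. Let $J\subset J'$ be finite intervals with the same left endpoint and $|J|\ge n$. Every $\nu\in\mathcal N$ satisfies $\|\nu\|_{\ell_\infty(J)}\lesssim|J|^{-1/2}\|\nu\|_J$ and
$$(|J'|/|J|)^{1/2}\|\nu\|_J\lesssim\|\nu\|_{J'}\lesssim(|J'|/|J|)^{m}\|\nu\|_J .$$
2. For finite $T$, let $\mathcal B_T$ be the space of finitely supported $\beta$ with $\operatorname{supp}(b^*\beta)\subset T$. Then $g^*\mathcal S_T=\mathcal B_T$. A sequence $y$ is orthogonal to $\mathcal B_T$ if and only if $y=bw$ for some $w$ that vanishes on $T$.

*Proof:* By shift invariance, take $J=[0,l)$. The Gram matrix on $J$ of the sequences $l^{-1/2}\zeta^{-k}(k/l)^j$ is positive definite for $l\ge n$. As $l\to\infty$, it tends to a direct sum of Hilbert matrices. Hence, for $\nu[k]=\sum a_{\zeta,j}\zeta^{-k}k^j$, the number $\|\nu\|_J^2$ is comparable to $\sum|a_{\zeta,j}|^2l^{2j+1}$. This proves the first part.

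In particular, a nonzero element of $\mathcal N$ is not square-summable on a half-line, which gives $g^*\mathcal S_T=\mathcal B_T$. Finally, choose any $w_0$ with $bw_0=y$. It agrees on $T$ with an element of $\mathcal N$ if and only if it is orthogonal to every sequence that is supported in $T$ and orthogonal to $\mathcal N$. These sequences are the $b^*\beta$ with $\beta\in\mathcal B_T$, and $\langle w_0,b^*\beta\rangle=\langle y,\beta\rangle$. ■

### B. Lower Bound for Polynomials That Are Not Tame

The obstruction is a spline with a large head and a faint tail that cannot be cancelled. For $K\subset[0,\rho]$, let $\mathcal W_K$ be the space of power series $\beta=a/b$, where the polynomial $a$ is supported in $K$. For $k>\rho$, such a series coincides with an element of $\mathcal N$.

*Lemma 6 (Faint Tails):* Suppose that $b$ is not tame. There are arbitrarily large $\rho$, numbers $0<\tau\lesssim\rho^{-1/n}$, and sets $K\subset[0,\rho]$ with $|K|\le n+1$, such that

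$$\|\beta\|_{(\rho,2\rho]}\lesssim\tau\,\|\beta\|_{[0,\rho]}\quad\text{for some nonzero }\beta\in\mathcal W_K, \tag{2}$$

$$\|\beta\|_{(\rho,2\rho]}\gtrsim(\tau/\rho)^C\|\beta\|_{[0,\rho]}\quad\text{for all }\beta\in\mathcal W_K. \tag{3}$$

*Proof:* After a modulation, $1$ is a zero of multiplicity $m$. For $l\ge0$, the $l$th coefficient of $1/b$ is $\sum_\zeta\zeta^{-l}p_\zeta(l)$, with $\deg p_\zeta=m_\zeta-1$. In particular, $\|1/b\|_{[0,k)}\gtrsim k^{m-1/2}$.

For $\beta=a/b$, we have $\|\beta\|_{[0,\rho]}\lesssim\rho^m\|a\|_2$. The tail of $\beta$ is given by an isomorphism from remainders modulo $b$ onto $\mathcal N$, and shifts by $\pm\rho$ have norm $O(\rho^m)$ on $\mathcal N$. Thus (3) follows from

$$\|a\bmod b\|_2\gtrsim\tau^m\|a\|_2\qquad\text{for all }a\text{ supported in }K. \tag{4}$$

*Case 1: some zero is not a root of unity.* By Dirichlet's theorem on simultaneous approximation, there are infinitely many $k$ with

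$$0<\tau:=\max_\zeta|\zeta^k-1|\lesssim k^{-1/n}.$$

Take $\rho=mk$ and $K=\{0,k,\dots,mk\}$. Write $a=\pi(z^k)$ with $\deg\pi\le m$. The remainder of $a$ controls $\pi^{(j)}(1)$ for $j<m$. It also controls $\pi(\zeta^k)$ for a zero $\zeta$ that attains the maximum. Taylor's formula then gives (4).

Now take $a=(1-z^k)^m$. Then $\beta=1/b$ on $[0,k)$. If S denotes the shift by $k$, then

$$\beta[l]=\sum_\zeta\zeta^{-l}\big((1-\zeta^k\mathrm S)^mp_\zeta\big)(l)\qquad\text{for }l>\rho.$$

Since $(1-\mathrm S)^mp_\zeta=0$, this is $O(\tau k^{m-1})$ on $(\rho,2\rho]$, which proves (2).

*Case 2: all zeros satisfy $\zeta^q=1$ for some $q$.* Here $m\ge2$, because $b$ is not tame. Let $A=\prod_{m_\zeta=m}(1-z/\zeta)$. For a large multiple $k$ of $q$, set

$$\rho=mk,\qquad\tau=1/k,\qquad K=(\operatorname{supp}A\setminus\{0\})\cup\{k,2k,\dots,mk\}.$$

Then $|K|\le\deg A+m\le n+1$, and $a=A-(1-z^k)^m$ is supported in $K$. The quotient $(1-z^k)^m/b$ is a polynomial of degree at most $\rho$ that agrees with $1/b$ on $[0,k)$. The poles of $A/b$ have order less than $m$, so its coefficients are $O(k^{m-2})$ on $[0,2\rho]$. This proves (2).

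A general polynomial supported in $K$ is $a_0+\sum_{i=1}^mc_iz^{ik}$, with $a_0$ supported in $\operatorname{supp}A\setminus\{0\}$. Modulo $(1-z^q)^m$, and hence modulo $b$, the sum equals $\pi(z^q)$ with $\deg\pi<m$. The polynomial $\pi$ controls the moments $\sum_ic_i(ik)^j$ for $j<m$. By the Vandermonde determinant, $\|\pi\|_2\gtrsim\|(c_i)\|_2$. It remains to show that the map

$$(a_0,\pi)\mapsto a_0+\pi(z^q)\bmod b,$$

which does not depend on $k$, is injective.

Suppose that $b$ divides $a_0+\pi(z^q)$. Then $a_0+\pi(1)$ vanishes at every zero of $b$ and has degree at most $\deg A$. It therefore equals $\lambda A$ for a scalar $\lambda$. If $\lambda=0$, then $a_0=0$, and $\pi$ vanishes to order $m$ at $1$, so $\pi=0$.

If $\lambda\ne0$, then every zero of $b$ is a zero of $A$, so $b=A^m$. Since $m\ge2$, differentiation shows that $\lambda zA'+q\pi'(1)$ also vanishes at the zeros of $A$. It is thus a scalar multiple of $A$. Comparing coefficients, we find that $A$ has only one nonconstant term. Then $b$ is tame, a contradiction. ■

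*Proof of Theorem 3, part 2:* By duality, assume that $p\le2$. Take $\rho,\tau,K$ from Lemma 6, and fix a small $\epsilon>0$ that depends only on $h$. Let $R\ge2\rho$ be the least integer such that

$$\|\beta\|_{(\rho,R]}>\epsilon\|\beta\|_{[0,\rho]}\qquad\text{for all nonzero }\beta\in\mathcal W_K. \tag{5}$$

By (3) and Lemma 5, $R$ exists and is at most a fixed power of $1/\tau$. By (2) and Lemma 5, $R/\rho\gtrsim\tau^{-1/m}$. Hence $R/\rho\gtrsim R^{c}$ for some $c>0$, and $R>2\rho$ when $\rho$ is large.

By minimality, some $\beta\in\mathcal W_K$ has $\|\beta\|_{[0,\rho]}=1$ and $\|\beta\|_{(\rho,R-1]}\le\epsilon$. Lemma 5 gives $\|\beta\|_{(\rho,R]}\le C\epsilon$. Let $f=\beta\mathbb 1_{[0,\rho]}$, and define $T$ by

$$T+n=K\cup\{R+1,\dots,R+n\}.$$

Then $\mathcal B_T$ consists exactly of the truncations to $[0,R]$ of the elements of $\mathcal W_K$. The operator $\mathrm P'=g^*\mathrm P_T(g^*)^{-1}$ is a projector onto $\mathcal B_T$ with $\|\mathrm P'\|_2\le C$. Since $f$ is within $C\epsilon$ of $\mathcal B_T$, we can fix $\epsilon$ so that $\|\mathrm P'f-f\|_2\le1/2$.

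Thus $\|\mathrm P'f\|_{[0,\rho]}\ge1/2$, and (5) gives $\|\mathrm P'f\|_{(\rho,R]}>\epsilon/2$. The $\ell_\infty$ bound in Lemma 5 turns this into $\|\mathrm P'f\|_p\gtrsim R^{1/p-1/2}$. On the other hand, $\|f\|_p\lesssim\rho^{1/p-1/2}$. Therefore

$$\|\mathrm P_T\|_p\gtrsim\|\mathrm P'\|_p\gtrsim(R/\rho)^{1/p-1/2}.$$

The diameter of $T$ is comparable to $R$, which completes the proof. ■

### C. Two Tools for Tame Polynomials

For the rest of this section, $b$ is tame. After a modulation, $\gamma=1$. With $\Delta=1-z^q$, either $b$ divides $\Delta$ and $m=1$, or $b=\Delta^m$.

A *class* is a residue class modulo $q$. An element of $\mathcal N$ is a polynomial of degree less than $m$ on each class. If it has $m$ zeros in a class, then it vanishes on that class.

Let $G=g^*g$. This filter is finitely supported and positive definite on $\ell_2$, with bounded inverse. We fix a sufficiently large constant $r_0$, much larger than $qm$ and than the width of $G$. A *cutoff at scale $\rho$* is a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi^{(i)}|\lesssim\rho^{-i}$ for $i\le m$. Pointwise multiplication by $\chi$ is written $\chi\cdot w$.

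The first tool localizes a sequence without destroying its zeros.

*Lemma 7 (Localization):* Let $J$ be an interval with $qm\le|J|\lesssim\rho$. Let $w$ vanish on a set $Z\subset J$, and let $y=bw$. There is $\nu\in\mathcal N$ that vanishes on $Z$ such that

$$\big|b(\chi\cdot(w-\nu))[k]-\chi(k)y[k]\big|\lesssim\rho^{-1}\|y\|_{\ell_1(J)} \tag{6}$$

for every cutoff $\chi$ at scale $\rho$ and every $k$ with $[k-n,k]\subset J$. The left-hand side is zero at any $k\in\mathbb Z$ for which $\chi$ is constant on $[k-n,k]$.

*Proof:* The last assertion is immediate. Put $Y=\|y\|_{\ell_1(J)}$.

Suppose first that $b$ divides $\Delta$. Let $\nu_0\in\mathcal N$ agree with $w$ at the first $n$ points of $J$. The power series $1/b$ has bounded coefficients, so $|w-\nu_0|\lesssim Y$ on $J$. The $q$-periodic sequence $\nu_0$ is therefore $O(Y)$ on every class that meets $Z$. There are only finitely many sets of classes, so finite-dimensional linear algebra provides $\nu\in\mathcal N$ that vanishes on these classes and has $\|\nu-\nu_0\|_\infty\lesssim Y$. With $v=w-\nu$, the difference in (6) is

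$$\sum_lb[l]\,(\chi(k-l)-\chi(k))\,v[k-l]=O(Y/\rho).$$

Suppose now that $b=\Delta^m$. In each class, choose $m$ points of $J$, taking as many as possible from $Z$. Let $\nu\in\mathcal N$ interpolate $w$ at these points. Then $\nu$ vanishes on $Z$, and $v=w-\nu$ has $m$ zeros in each class within $J$.

Consider only differences whose stencil lies in $J$. By the discrete Rolle theorem, for $i<m$, neither the real nor the imaginary part of $\Delta^iv$ has a constant strict sign on a class. Hence $\max|\Delta^iv|\lesssim\sum|\Delta^{i+1}v|$. Descending induction gives $|\Delta^iv|\lesssim\rho^{m-1-i}Y$. In Leibniz's formula

$$\Delta^m(\chi\cdot v)[k]=\sum_{i=0}^m\binom mi(\Delta^i\chi)[k]\,(\Delta^{m-i}v)[k-qi],$$

every term with $i\ge1$ is thus $O(Y/\rho)$. ■

The second tool uses the operator $(\mathrm Xw)[k]=kw[k]$, which also preserves zeros.

*Lemma 8 (Weighted Positivity):* Let $w[k]=0$ for $k<r_0$, and assume that $y=bw$ decays exponentially. Then $\tilde y=b(\mathrm Xw)$ is given by

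$$\tilde y[k]=ky[k]+m\sum_\zeta\sum_{l<k}\zeta^{l-k}y[l], \tag{7}$$

and

$$E(y):=\sum_kk|y[k]|^2+\sum_\zeta|y(\zeta)|^2\lesssim\operatorname{Re}\langle Gy,\tilde y\rangle. \tag{8}$$

*Proof:* On power series, X acts as $z\,d/dz$. Thus $\tilde y=zy'-(zb'/b)y$. Moreover, $-zb'/b=m\sum_\zeta c_\zeta$ with $c_\zeta=\sum_{j\ge1}(z/\zeta)^j$. This is (7).

Put $u=gy$. Convolutions commute, and expanding $|u(\zeta)|^2$ gives

$$2\operatorname{Re}\langle Gy,c_\zeta y\rangle=2\operatorname{Re}\langle u,c_\zeta u\rangle=|g(\zeta)|^2|y(\zeta)|^2-\|u\|_2^2 .$$

Next, put $y_1[k]=\sqrt k\,y[k]$ for $k\geq r_0$, and $y_1[k]=0$ otherwise. Since $G$ has finite support,

$$\langle Gy,\mathrm Xy\rangle=\langle Gy_1,y_1\rangle+O(r_0^{-1})\|y_1\|_2^2 .$$

Finally, $\langle Gy_1,y_1\rangle\gtrsim\|y_1\|_2^2$ and $\|u\|_2^2\lesssim r_0^{-1}\|y_1\|_2^2$, with constants independent of $r_0$. Since $g(\zeta)\neq0$, (8) follows when $r_0$ is large. ■

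Both lemmas have mirror images on the negative axis. Indeed, the reflection $w\mapsto w^*$ preserves $G$ and changes $b$ only by a shift and a unimodular factor.

### D. Summation Over Scales

*Definition 9:* A sequence $y$ is $T$-harmonic on a set $I$ if $y=bw$ for some $w$ that vanishes on $I\cap T$, and $b^*Gy$ vanishes on $I\setminus T$.

Such a sequence satisfies

$$\langle Gy,bv\rangle=0\quad\text{for every finitely supported }v\text{ with }\operatorname{supp}v\subset I\setminus T. \tag{9}$$

We measure $y$ on the dyadic blocks $D_j=[2^j,2^{j+1})$ by $a_j=2^{j/2}\|y\|_{D_j}$. Note that $\|y\|_{\ell_1(D_j)}\le a_j$.

*Lemma 10 (Summation Over Scales):* If $y$ is $T$-harmonic on $I=D_{j_1}\cup\dots\cup D_{j_2}$ and $2^{j_1}\ge r_0$, then

$$\sum_{j=j_1}^{j_2}a_j\lesssim\max_{j_1\le j\le j_2}a_j .$$

*Proof:* Replace $T$ by $T\cap I$. We argue by induction on the number $s\le q$ of classes that meet $T$.

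Call a range of consecutive indices *full* if its blocks contain at least $m$ points of $T$ in each of these $s$ classes. Starting from the left, divide $[j_1,j_2]$ into minimal nonempty full ranges $W_1,\dots,W_N$ and a remainder that is empty or not full. Put $\sigma_l=\sum_{j\in W_l}a_j$. Then

$$\sigma_l\lesssim\max_{j\in W_l}a_j, \tag{10}$$

and the same holds for the remainder. For $s=0$, this is clear, since each range is a single index. For $s\ge1$, a range that is not full has fewer than $m$ points in one of the classes. Removing the blocks that contain these points leaves at most $m$ ranges to which the induction hypothesis applies. A minimal full range has just one more block. This proves (10).

The main step is the estimate

$$\sum_{i<l<i'}\sigma_l^2\lesssim\sigma_i^2+\sigma_{i'}^2\qquad(1\le i<i'\le N). \tag{11}$$

Let $D$ and $D'$ be the last blocks of $W_i$ and $W_{i'}$, with lengths $\rho$ and $\rho'$. Let the cutoff $\chi$ rise from $0$ to $1$ in the middle third of $D$. Let $\psi$ fall from $1$ to $0$ in the middle third of $D'$.

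Apply Lemma 7 to the union of the blocks of $W_i$, and to that of $W_{i'}$, with the points of $T$ as zeros. The resulting $\nu,\nu'\in\mathcal N$ vanish on all $s$ classes, because the ranges are full. Hence

$$w^\sharp=\chi\cdot(w-\nu)-(1-\psi)\cdot(w-\nu')$$

vanishes on $T$. It is zero to the left of $D$ and equals $\nu'-\nu$ to the right of $D'$. The sequence $y^\sharp=bw^\sharp$ vanishes in both regions, and it equals $y$ between $D$ and $D'$. By (6),

$$|y^\sharp|\lesssim|y|+\sigma_i/\rho\ \text{ on }D,\qquad|y^\sharp|\lesssim|y|+\sigma_{i'}/\rho'\ \text{ on }D'.$$

Let $E=E(y^\sharp)$ and $\tilde y=b(\mathrm Xw^\sharp)$. Formula (7) gives $|\tilde y|\lesssim\rho|y|+\sigma_i$ on $D$. If we substitute

$$\sum_{l<k}\zeta^ly^\sharp[l]=y^\sharp(\zeta)-\sum_{l\ge k}\zeta^ly^\sharp[l]$$

in (7), we also obtain $|\tilde y|\lesssim\rho'|y|+\sigma_{i'}+\sqrt E$ on $D'$, and

$$\|\tilde y\|_{\ell_1([0,2\rho'))}\lesssim\sum_kk|y^\sharp[k]|+\rho'\sqrt E\lesssim\rho'\sqrt E .$$

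Now let $v=\psi\cdot\mathrm Xw^\sharp$. Apply Lemma 7 to $\mathrm Xw^\sharp$ on $[0,2\rho')$, with the first $n$ points as zeros. The null-space correction is then zero, so $|bv|\lesssim|\tilde y|+\sqrt E$ on $D'$.

The sequence $v$ is supported in $I\setminus T$, so $\langle Gy,bv\rangle=0$ by (9). The summands of this inner product and those of $\langle Gy^\sharp,\tilde y\rangle$ coincide, except within a bounded distance of the middle thirds of $D$ and $D'$. We estimate the exceptional summands by the Cauchy–Schwarz inequality and the bounds above. Lemma 8 then gives

$$E\lesssim\sigma_i^2+\sigma_{i'}(\sigma_{i'}+\sqrt E).$$

Thus $E\lesssim\sigma_i^2+\sigma_{i'}^2$. On the other hand, $E\ge\sum_{i<l<i'}\sum_{j\in W_l}a_j^2$. Together with (10), this proves (11).

To conclude, fix $l$ and let $V_t=\sum_{|l'-l|\le t}\sigma_{l'}^2$. By (11), $V_t\le C(V_{t+1}-V_t)$ for $t<\min(l-1,N-l)$. Also by (11), the sum of all the $\sigma_{l'}^2$ is $O(\sigma_1^2+\sigma_N^2)$. With $\theta=C/(C+1)<1$, we get

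$$\sigma_l^2\lesssim\theta^{\min(l-1,N-l)}(\sigma_1^2+\sigma_N^2).$$

Hence $\sum_l\sigma_l\lesssim\sigma_1+\sigma_N$, and (10) completes the induction. ■

Lemma 10 and its mirror image show that, if $y\in\ell_2$ is $T$-harmonic outside $B_r$ with $r\ge1$, then

$$\|y\|_1\lesssim\sqrt r\,\|y\|_2+\sup_{R\ge r}\sqrt R\,\|y\|_{\mathbb Z\setminus B_R}. \tag{12}$$

It remains to control the supremum.

### E. A Mean-Value Inequality

*Lemma 11:* If $y$ is $T$-harmonic on $B_R$ and $R\geq1$, then $|y[0]|^2\lesssim R^{-1}\|y\|_{B_R}^2$.

*Proof:* Put $\mu(r)=r^{-1}\|y\|_{B_r}^2$. In each class, mark the $m$ points of $T$ nearest to the origin, or all of them if there are fewer. At most $qm$ points are marked, and $\mu(r)\le(r'/r)\mu(r')$ for $r\le r'$. It therefore suffices to prove $\mu(r)\lesssim\mu(R)$ when $r\ge r_0$, $R\ge2r$, and $B_R\setminus B_r$ contains no marked point.

In this situation, each class has either at least $m$ points of $T$ in $B_r$, or none in $B_R\setminus B_r$. Consequently, every $\nu\in\mathcal N$ that vanishes on $T\cap B_r$ also vanishes on $T'=T\cap B_{R/2}$.

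Let $f$ be supported in $B_r$, with $\|f\|_2=1$. Choose $\beta\in\mathcal B_{T'}$ so that $y_f=G^{-1}(f+\beta)$ is orthogonal to $\mathcal B_{T'}$. This is possible because $G^{-1}$ is positive definite. The sequence $y_f$ decays exponentially, and the identity $\langle Gy_f,y_f\rangle=\langle f,y_f\rangle$ gives $\|y_f\|_2\lesssim1$. By Lemma 5, $y_f=bw_f$ with $w_f=0$ on $T'$. In particular, $y_f$ is $T'$-harmonic outside $B_{2r}$.

Apply Lemma 7 to $w_f$ on $B_{4r}$, with $Z=T\cap B_r$. The correction $\nu$ vanishes on $T'$. Let $\chi$ rise from $0$ to $1$ on $[2r,3r]$, and set

$$w^\sharp=\chi\cdot(w_f-\nu),\qquad y^\sharp=bw^\sharp,\qquad\tilde y=b(\mathrm Xw^\sharp).$$

The sequence $\tilde y$ is orthogonal to $\mathcal B_{T'}$ and vanishes on the support of $f$. Hence $\langle Gy_f,\tilde y\rangle=0$. By (6) and (7), $\|y^\sharp\|_2\lesssim1$ and $\|\tilde y\|_{B_{4r}}\lesssim r$. Since $G(y^\sharp-y_f)$ vanishes for $k>4r$, Lemma 8 yields

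$$E(y^\sharp)\lesssim|\langle G(y^\sharp-y_f),\tilde y\rangle|\lesssim r.$$

The same argument applies on the negative axis. Using (12) for the second bound, we obtain

$$\sum_k|k|\,|y_f[k]|^2\lesssim r,\qquad\|y_f\|_1\lesssim\sqrt r. \tag{13}$$

Apply Lemma 7 once more to $w_f$, now on $B_R$ with $Z=T'$. Use a cutoff that equals $1$ on $B_{R/4}$ and vanishes outside $B_{R/2}$. This produces a sequence $v$ supported in $B_{R/2}\setminus T$. By (6) and (13),

$$\|y_f-bv\|_2\lesssim\|y_f\|_{\mathbb Z\setminus B_{R/4}}+R^{-1/2}\|y_f\|_1\lesssim\sqrt{r/R}.$$

Let $y_R=y\mathbb 1_{B_R}$. The sequence $\beta$ is supported in $B_R$, and it is orthogonal to $y$ by Lemma 5. Moreover, $\langle Gy_R,bv\rangle=\langle Gy,bv\rangle=0$ by (9). Therefore

$$|\langle y,f\rangle|=|\langle y_R,Gy_f\rangle|=|\langle Gy_R,y_f-bv\rangle|\lesssim\sqrt{r/R}\,\|y\|_{B_R}.$$

Taking the supremum over $f$ gives $\mu(r)\lesssim\mu(R)$. ■

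*Proof of Theorem 3, part 1:* Let $T$ be cofinite and $\mathcal V=\{bw:w|_T=0\}$. For $f\in\ell_2$, let $\mathrm Uf$ be the element $y\in\mathcal V$ for which $Gy-f$ is orthogonal to $\mathcal V$. The operator U is self-adjoint, with $\|\mathrm U\|_2\lesssim1$ and

$$\mathrm I-\mathrm P_T=g\,\mathrm U\,g^* .$$

If $f$ vanishes on $B_{R+n}$, then $\mathrm Uf$ is $T$-harmonic on $B_R$. Lemma 11 gives $|(\mathrm Uf)[0]|\lesssim R^{-1/2}\|f\|_2$. By duality, $y=\mathrm U\delta_0$ satisfies $\|y\|_{\mathbb Z\setminus B_{R+n}}\lesssim R^{-1/2}$ for all $R\ge1$.

Since $y$ is $T$-harmonic outside $B_{n+1}$, (12) gives $\|\mathrm U\delta_0\|_1\lesssim1$. Translating $T$ gives the same bound for every column of U. Hence $\|\mathrm P_T\|_1\lesssim1$. ■

## V. Multidimensional Analysis

### A. Reduction to One-Dimensional Fibers

For $\eta\in\mathbb T^{d-1}$, we call $h_\eta=h(\cdot,\eta)$ a fiber of $h$.

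*Lemma 12:* Suppose that $\kappa_1(h)<\infty$. Then every nonzero fiber satisfies $\kappa_1(h_\eta)\le\kappa_1(h)$. Moreover, there is $\epsilon>0$ such that no nonzero fiber has a zero $\omega$ with $0<\big||\omega|-1\big|<\epsilon$.

*Proof:* Take $T=T_1\times\mathbb Z^{d-1}$. The Fourier transform in the last $d-1$ variables decomposes $\mathrm P_T$ into the projectors $\mathrm P_{T_1}^\eta$ of the fibers. The columns of $\mathrm P_T$ belong to $\ell_1(\mathbb Z^d)$. Hence, for each $j$, the map $\eta\mapsto\mathrm P_{T_1}^\eta\delta_j$ agrees almost everywhere with a continuous map into $\ell_1(\mathbb Z)$, whose values have norm at most $\kappa_1(h)$.

If $T_1$ is cofinite, then $\mathrm P^\eta_{T_1}$ is itself continuous wherever $h_\eta\ne0$. This proves the first claim.

For the second, shift $h$ so that it is a polynomial in $z_1$, and let $T_1$ be the set of negative integers. Let $\theta_\eta$ be the Blaschke product formed from the zeros of $h_\eta$ in the open unit disk. By Beurling's theorem [17, Ch. 17], the closed span of $\{z^kh_\eta\}_{k\ge0}$ has the orthonormal basis $\{z^k\theta_\eta\}_{k\ge0}$. With $\mathrm Q^\eta=\mathrm I-\mathrm P^\eta_{T_1}$, this gives

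$$\mathrm Q^\eta\delta_j-z\,\mathrm Q^\eta\delta_{j-1}=\overline{\theta_\eta[j]}\,\theta_\eta\qquad(j\ge0). \tag{14}$$

On a set of full measure, each right-hand side therefore agrees with a continuous $\ell_1$-valued function of $\eta$.

Suppose that nonzero fibers $h_{\eta_i}$ have zeros $\omega_i$ in the disk with $|\omega_i|\to1$. Zeros move continuously, so we may take the $\eta_i$ in that set of full measure. The degrees of the $\theta_{\eta_i}$ are bounded. Along a subsequence, $\eta_i$ converges and $\theta_{\eta_i}$ converges locally uniformly to a finite Blaschke product $\theta$, possibly a unimodular constant.

Choose $j$ with $\theta[j]\ne0$. By (14), $\theta_{\eta_i}\to\theta$ in $\ell_1$, and hence uniformly on the closed disk. But $\theta_{\eta_i}(\omega_i)=0$, while $|\theta(\omega_i)|\to1$. This is a contradiction. Reflection in the first coordinate handles the zeros outside the disk. ■

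The lemma applies in every integer coordinate system. Together with Theorem 3, it has the following consequence. Let $\xi\in\mathbb R^d$, and let $e\in\mathbb Z^d$ be primitive. Unless the function $s\mapsto h(\mathrm e^{\mathrm i(\xi+se)})$ vanishes identically, any two of its real zeros differ by an element of $2\pi\mathbb Q$.

### B. Flatness of the Zero Set

*Proof of Theorem 4, parts 1 and 2:* If $h$ has no zero on $\mathbb T^d$, take $b=1$. Otherwise, let $f$ be an irreducible factor of $h$ that vanishes at a point of $\mathbb T^d$.

The closed geodesics through this point have a dense union, so $h$ is not identically zero on one of them. Choose it as the first coordinate direction. The nearby fibers of $f$ have a zero near the given one, and Lemma 12 forces that zero to lie on $\mathbb T$. The discriminant of $f$ in $z_1$ is not identically zero, so the zero is simple for some nearby $\eta$. By the implicit function theorem, $f$ vanishes on a connected real-analytic hypersurface of $\mathbb T^d$.

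We claim that, in angular coordinates, all such hypersurfaces have one and the same tangent hyperplane at all their points. Otherwise, there are small pieces $\Gamma,\Gamma'$ such that no tangent hyperplane of $\Gamma$ is parallel to one of $\Gamma'$. After shrinking the pieces, choose a direction that is transversal to both and has rationally independent coordinates. A line in this direction is dense in the torus. Starting from $\Gamma$, it therefore crosses $\Gamma'$.

The crossing persists for nearby rational directions and nearby starting points. We obtain a primitive $e\in\mathbb Z^d$ and a continuous function $s$ on an open part of $\Gamma$ such that

$$\xi+s(\xi)e\in\Gamma'\pmod{2\pi\mathbb Z^d}.$$

The geodesics in the direction $e$ through this part of $\Gamma$ fill an open set. On a smaller connected open part, $h$ thus vanishes identically on none of them. There, $s$ takes its values in $2\pi\mathbb Q$, and so it is constant. A piece of $\Gamma$ is then a translate of a piece of $\Gamma'$, which contradicts the choice of the pieces.

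Each hypersurface is therefore an open part of a translate of a fixed hyperplane. By analyticity, the corresponding factor $f$ vanishes on the whole translate. This translate cannot be dense in the torus, so the hyperplane has a primitive integer normal $\alpha$. In coordinates where $z^\alpha=z_1$, we have $f(\zeta,\cdot)=0$ on $\mathbb T^{d-1}$ for some $\zeta\in\mathbb T$. Thus $f$ equals $1-z_1/\zeta$ up to a unit.

It follows that $h=g\,b(z_1)$, where $g$ has no zero on $\mathbb T^d$. The polynomial $b$ is the unit-circle factor of every fiber. It is tame by Lemma 12 and Theorem 3, which proves part 1.

For part 2, use the same coordinates. The projector for $b(z_1)$ is a direct sum of one-dimensional projectors, and Theorem 3 bounds them uniformly. ■

### C. The Role of the Zero-Free Factor

*Proof of Theorem 4, part 3:* Let $T$ be cofinite. For the filter $1-z_1$, the projector $\mathrm P_T$ averages over disjoint horizontal segments. Hence $\mathrm Q=\mathrm I-\mathrm P_T$ has $\|\mathrm Q\|_1\le2$. For $g=4-z_2$, the filter $e=1-g^*g/17$ has $\ell_1$ norm $8/17$. The orthogonal projector onto $g\operatorname{ran}\mathrm Q$ is

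$$\tfrac1{17}\,g\sum_{j\ge0}(\mathrm Qe)^j\,\mathrm Q\,g^* .$$

Since $16/17<1$, it is bounded on $\ell_1$ uniformly in $T$. This proves the first assertion.

Now let $h=(1-z_1)(1-z_2/2)$, and suppose that $\kappa_1(h)<\infty$. The sequences $\phi_i=\sum_{l\ge0}2^{-l}\delta_{i-l}$ on ℤ satisfy $(1-z/2)^*\phi_i=\delta_i$. For $A\subset\mathbb Z$, let $\Pi_A$ be the orthogonal projector onto the closed span of $\{\phi_i\}_{i\in A}$.

A *schedule* is a finite list of sets $A_1,\dots,A_s$. Starting from a residual $r\in\ell_1(\mathbb Z)$, it makes the steps

$$v_j=\Pi_{A_j}(r-v_1-\dots-v_{j-1}). \tag{15}$$

Its *length* is $\sum_j\|v_j\|_1$. We first show that the length is at most $\kappa_1(h)\|r\|_1$.

For a large integer $t$, take $T=(\{0\}\times\mathbb Z)\cup\bigcup_j(\{t^j\}\times A_j)$. Then

$$\mathrm P_T(\delta_1\otimes r)=\sum_jt^{-j}\,\mathbb 1_{[1,t^j]}\otimes v_j^{(t)},\qquad v_j^{(t)}\in\operatorname{ran}\Pi_{A_j},$$

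and the normal equations are

$$\Pi_{A_j}\Big(r-\sum_l\min(1,t^{j-l})\,v_l^{(t)}\Big)=0 .$$

As $t\to\infty$, this system converges in norm to the invertible triangular system (15). Thus $v_j^{(t)}\to v_j$ in $\ell_2$. Fatou's lemma on each strip $(t^{j-1},t^j]\times\mathbb Z$ gives the asserted bound.

Let $\Phi<\infty$ be the supremum of the lengths for $r=\phi_0$, over schedules whose sets lie in $(-\infty,0]$. We use two moves.

- A residual $\sigma\delta_0+\tau\phi_{-1}$ can be reduced to $\sigma\delta_0$ with a length arbitrarily close to $|\tau|\Phi$. Indeed, $\delta_0$ is orthogonal to every $\phi_i$ with $i<0$. It suffices to shift a nearly optimal schedule and append the set $(-\infty,-1]$.
- From $\sigma\delta_0$ with $\sigma>0$, the set $\{0\}$ makes the step $\frac34\sigma\phi_0$, of length $\frac32\sigma$. It leaves the residual $\frac14\sigma\delta_0-\frac38\sigma\phi_{-1}$.

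Alternate these moves, starting from $\phi_0=\delta_0+\frac12\phi_{-1}$, and let the number of moves grow. We obtain

$$\Phi\ge\tfrac12\Phi+\sum_{i\ge0}4^{-i}\left(\tfrac32+\tfrac38\Phi\right)=\Phi+2,$$

which is impossible. ■

## VI. Conclusion

We have determined the finitely supported scalar filters on ℤ for which the ℓ₂ interpolant is always within a constant factor of the optimal ℓ₁ cost. Their unit-circle factor must divide a binomial or be a power of one. For every other filter, a bounded number of samples can make the ratio of the two costs arbitrarily large. Among real filters, those for which ℓ₁ interpolation can gain an unbounded factor are exactly those for which ℓ₁ denoising is not uniformly stable in the maximum norm.

The comparison concerns point samples and regularization costs, and our constants are not optimized. For $d\ge2$, we have classified the possible factors with zeros on the torus when $p\in\{1,\infty\}$. We have not determined which zero-free factors are allowed, nor treated the other exponents.

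## Appendix A
## Proof of Proposition 1

For the first part, we show that the sequences $\mathrm Lw\in\ell_2$ with $w|_T=0$ form exactly the space $\mathcal S_T^\perp$. For cofinite $T$, this is the definition of $\mathcal S_T$. For $d=1$ and finite $T$, it follows from Lemma 5. Indeed, $g$ is invertible on slowly growing sequences, and $bw\in\ell_2$ implies that $w$ has slow growth.

Hence $\mathrm Lx_{\rm LS}=\mathrm P_T\mathrm Lx'$ for every feasible $x'$ of finite cost. This proves the inequality with $C=\|\mathrm P_T\|_p$.

The constant is optimal because every finitely supported sequence is of the form $\mathrm Lx$. Without a growth condition, this holds because L is the transpose of an injective map on finitely supported sequences. For $d=1$, a slowly growing solution is obtained by applying $g^{-1}$ and a polynomially growing fundamental solution of $b$.

The second part uses the standard description of the generalized lasso [18]. By convex duality, $y-F(y)$ is the orthogonal projection of $y$ onto the parallelotope

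$$\{\lambda h^*v:\operatorname{supp}v\subset\Omega,\ v\text{ real},\ \|v\|_\infty\le1\}.$$

Thus $F$ is continuous and piecewise affine. Its linear parts are the orthogonal projectors onto $\{h^*[\cdot-k]:k\in\Lambda\}^\perp$ with $\Lambda\subset\Omega$, and the choice $\Lambda=\Omega$ occurs near $y=0$. A real matrix has the same $\ell_p$ operator norm over the real and the complex numbers. The supremum of the Lipschitz constants is therefore $\kappa_p(h^*)=\kappa_p(h)$. ■

## References

[1] M. Unser, J. Fageot, and H. Gupta, "Representer theorems for sparsity-promoting ℓ₁ regularization," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, pp. 5167–5180, 2016.

[2] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, no. 4, 2017.

[3] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, vol. 29, no. 2, 2019.

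[4] K. Bredies and M. Carioni, "Sparsity of solutions for variational inverse problems with finite-dimensional data," *Calc. Var. Partial Differential Equations*, vol. 59, 2020.

[5] C. de Boor, "The quasi-interpolant as a tool in elementary polynomial spline theory," in *Approximation Theory*. New York, NY, USA: Academic, 1973, pp. 269–276.

[6] A. Yu. Shadrin, "The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture," *Acta Math.*, vol. 187, no. 1, pp. 59–137, 2001.

[7] M. von Golitschek, "On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem," *J. Approx. Theory*, vol. 181, 2014.

[8] M. Passenbrunner and A. Shadrin, "On almost everywhere convergence of orthogonal spline projections with arbitrary knots," *J. Approx. Theory*, vol. 180, 2014.

[9] K. Keryan and M. Passenbrunner, "Projection operators onto spaces of Chebyshev splines," arXiv:1807.07161, 2018.

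[10] K. Keryan and M. Passenbrunner, "Orthoprojectors on perturbations of splines spaces," arXiv:2004.14365, 2020.

[11] A. Yu. Shadrin, "On a problem of C. de Boor for multivariate $D^m$-splines," *Proc. Steklov Inst. Math.*, vol. 219, pp. 413–446, 1997.

[12] S. Demko, "Inverses of band matrices and local convergence of spline projections," *SIAM J. Numer. Anal.*, vol. 14, no. 4, pp. 616–619, 1977.

[13] S. Mayboroda and V. Maz'ya, "Regularity of solutions to the polyharmonic equation in general domains," *Invent. Math.*, vol. 196, 2014.

[14] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," preprint, 2019.

[16] T. M. Lebair and J. Shen, "Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation," preprint, 2015.

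[17] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York, NY, USA: McGraw-Hill, 1987.

[18] R. J. Tibshirani and J. Taylor, "Degrees of freedom in lasso problems," *Ann. Statist.*, vol. 40, no. 2, 2012.
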